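# A short proof of asymptotic normality for estimators of the multivariate extremal index function

Claude

*Autonomous unpublished manuscript*

Robert introduced two blocks estimators of the multivariate extremal index function and proved their asymptotic normality through a functional central limit theorem. We derive his result from Lindeberg's theorem and the monotonicity of exceedance counts, with no function spaces or chaining. The proof needs only uniformly integrable squared counts, in place of moment bounds of order greater than $4d$, and no polynomial mixing rate.

## 1. Introduction

Large losses on several assets, like floods at several sites, tend to occur together and to persist. The multivariate extremal index function of Nandagopalan [8] measures this persistence. Robert [10] proposed two estimators of it and established their asymptotic normality ([10], Theorem 4.1). Our purpose is to give an elementary proof of that theorem.

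To fix notation, let $(X_l)_{l\ge1}$ be strictly stationary in $\mathbb R^d$ with margins $F_1,\dots,F_d$, and let $u_n(\tau)=(F_i^{\leftarrow}(1-\tau_i/n))_{i\le d}$. Assume that the limits
$$
\mu(\tau)=\lim_n nP(X_1\not\le u_n(\tau)),\qquad H(\tau)=\lim_n P(X_l\le u_n(\tau),\ 1\le l\le n)\tag{1.1}
$$
exist for $\tau\in(0,\infty)^d$. The multivariate extremal index function is $\theta=-(\ln H)/\mu$. In [10], $\mu$ is written $-\ln\tilde H$.

The difficulty is that the estimators use order statistics as thresholds. Robert handles this by proving weak convergence in a multiparameter Skorokhod space. Tightness comes from a Rosenthal-type inequality of order $4d$ and dyadic chaining, and the finite-dimensional limits come from arguments in [11]. Vervaat's lemma and the functional delta method complete the proof. Later work on related estimators also relies on functional limit theorems [1, 2, 3], or keeps the thresholds deterministic to avoid them [12]. We know of no other proof of Robert's theorem.

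The theorem concerns finitely many points, however. With $k$ blocks, the estimated thresholds lie within $O_P(k^{-1/2})$ of these points. On that scale the empirical fluctuation is asymptotically constant, and monotonicity makes the convergence locally uniform. This is the idea of Ghosh's proof of the Bahadur representation [5], and Hsing [6] used a similar device for the Hill estimator. We apply it to the marginal thresholds and then to the threshold of the second estimator. The only fact about mixing that we need is the product inequality of Volkonskii and Rozanov [13].

Section 2 collects properties of exceedance counts, and Section 3 defines the estimators. Section 4 states the result and deduces Robert's theorem. Section 5 contains the proof, and Section 6 comments on its scope. Appendices A and B identify the limiting covariance. Two hypotheses of [10] are used there on a wider range of thresholds than is printed. We make this explicit in Section 4, and Appendix C shows that the statement is false otherwise.

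## 2. Exceedance counts and the extremal index

We take the margins to be continuous, as the hypotheses of [10] imply (see Corollary 4.1). Then $U_{l,i}=1-F_i(X_{l,i})$ is uniform, and almost surely this transformation exactly reverses the order within each component. Ties between different times are allowed.

For $s\in\mathbb R^d$ and a finite set $I$ of times, put
$$
A_{n,l}(s)=\{nU_{l,i}<s_i\text{ for some }i\},\qquad N_n(s;I)=\sum_{l\in I}1_{A_{n,l}(s)},
$$
and let $N_n(s)=N_n(s;\{1,\dots,n\})$. For $s\in[0,n]^d$, the event $A_{n,l}(s)$ is almost surely $\{X_l\not\le u_n(s)\}$. The counts are nondecreasing in $s$ and vanish at $0$. The union bound gives
$$
E|N_n(s;I)-N_n(t;I)|\le \frac{|I|}{n}\,\|s-t\|_1.\tag{2.1}
$$
In particular, the limits $EN_n(s)\to\mu(s)$ and $P(N_n(s)=0)\to H(s)$ extend to $[0,\infty)^d$ and are continuous there. Also $\mu(s)\ge\max_i s_i$, and $\mu(xe_i)=x$ for the coordinate vectors $e_i$.

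Under Condition (C1) below, $\mu$ and $\ln H$ are homogeneous of degree one ([8, 9]; see also Appendix A). Hence $\theta$ is constant on rays, and at points of differentiability
$$
\nabla\mu(t)\cdot t=\mu(t),\qquad \nabla H(t)\cdot t=-\theta(t)\mu(t)H(t).\tag{2.2}
$$

## 3. The estimators

Let $r=r_n\to\infty$ with $r=o(n)$, let $k=k_n=\lfloor n/r\rfloor$, and let $I_j=\{(j-1)r+1,\dots,jr\}$. Define
$$
B_j(s)=N_r(s;I_j),\qquad H_n(s)=\frac1k\sum_{j=1}^k1_{\{B_j(s)=0\}},\qquad \mu_n(s)=\frac1k\sum_{j=1}^kB_j(s).
$$
For $0<x\le r$, let $T_{n,i}(x)$ be the $\lceil kx\rceil$th smallest of $rU_{1,i},\dots,rU_{kr,i}$, and let $T_{n,i}(0)=0$. For $0<x\le r$ and real $y$,
$$
T_{n,i}(x)<y\iff\mu_n(ye_i)\ge x.\tag{3.1}
$$
Write $T_n(s)=(T_{n,i}(s_i))_{i\le d}$. Using order statistics as thresholds amounts to setting $\hat H_n=H_n\circ T_n$ and $\hat\mu_n=\mu_n\circ T_n$. Given a positive function $L$, homogeneous of degree one, the first estimator is
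$$
\hat\theta_n^{(1)}(\tau)=\frac{-\ln\hat H_n(\tau/L(\tau))}{\hat\mu_n(\tau/L(\tau))}.
$$

Next let $D_{l,i}=\#\{l'\le kr:X_{l',i}\ge X_{l,i}\}$. This is $kr+1$ minus the rank of $X_{l,i}$, when ties receive the lowest rank. Put $\check Z_l=\max_i\tau_ikr/D_{l,i}$. Fix $\varkappa>0$, and let $\hat v$ be the $\lceil k\varkappa\rceil$th largest of $\check Z_1,\dots,\check Z_{kr}$. The second estimator is
$$
\hat\theta_n^{(2)}(\tau)=-\frac1\varkappa\ln\Big(\frac1k\sum_{j=1}^k1_{\{\max_{l\in I_j}\check Z_l\le\hat v\}}\Big).
$$
It is unchanged when $\tau$ is multiplied by a positive constant.

As observed in [10], the second estimator can also be expressed through $\hat H_n$. Indeed, $rU_{l,i}<T_{n,i}(x)$ if and only if $D_{l,i}<kx$. Thus $\hat H_n(s)$ and $\hat\mu_n(s)$ are built from the events $\{D_{l,i}<ks_i\text{ for some }i\}$, which defines them as monotone functions on all of $\mathbb R^d$. For $s=\lambda\tau$ with $\lambda>0$, these events are $\{\check Z_l>r/\lambda\}$. With $\lambda_n=r/\hat v$, we obtain
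$$
\hat\theta_n^{(2)}(\tau)=-\frac1\varkappa\ln\hat H_n(\lambda_n\tau),\qquad
\lambda_n<\lambda\iff\hat\mu_n(\lambda\tau)\ge\varkappa\quad(\lambda\in\mathbb R).\tag{3.2}
$$

## 4. Main result

**Definition 4.1.** For a finite set $S\subset[0,\infty)^d$, let $\mathcal F_{p,q}$ be the $\sigma$-field generated by the events $A_{n,l}(s)$, $p\le l\le q$, $s\in S$. Put
$$
\alpha_{n,b}(S)=\sup\{|P(A\cap A')-P(A)P(A')|:A\in\mathcal F_{1,p},\ A'\in\mathcal F_{p+b,n},\ 1\le p\le n-b\}.
$$

Since $A_{r,l}(s)=A_{n,l}(ns/r)$, the dependence between the blocks is measured by $\alpha_{n,b}(nS/r)$.

***Condition (C1).*** The limits (1.1) exist and $\theta>0$. For all nonzero $s,t\in[0,\infty)^d$, there are positive integers $q_n=o(n)$ and $b_n'=o(q_n)$ such that:

(i) $(n/q_n)\,\alpha_{n,b_n'}(\{s,t\})\to0$;

(ii) with $I=\{1,\dots,q_n\}$, the law of $(N_n(s;I),N_n(t;I))$, given that this pair is nonzero, converges to a probability law $\pi^{s,t}$.

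**Proposition 4.1.** *Under (C1), $(N_n(s),N_n(t))$ converges in distribution to a compound Poisson pair $(N(s),N(t))$ with rate $-\ln H(s\vee t)$ and jump law $\pi^{s,t}$.*

This fact is known [7, 10]. A proof is included in Appendix A.

Now fix $c>0$, and write $Q=[0,c]^d$ and $\mathbf c=(c,\dots,c)$.

***Condition (C2).***

(i) The sequence $(N_n(\mathbf c)^2)_{n\ge1}$ is uniformly integrable.

(ii) There are positive integers $b_n=o(r)$ with $k\sup_S\alpha_{n,b_n}(nS/r)\to0$, where $S$ ranges over the finite subsets of $Q$.

***Condition (C3).*** Uniformly on $Q$, both $EH_n-H$ and $E\mu_n-\mu$ are $o(k^{-1/2})$.

Let $\mathcal T$ be the set of $t\in[0,c)^d\setminus\{0\}$ at which $H$ and $\mu$ are differentiable as functions of the nonzero coordinates of $t$. Gradients at $t$ refer to these coordinates only.

Let $(V,W)$ be the centered Gaussian process for which $(V(s),W(s),V(t),W(t))$ has the same covariance matrix as
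$$
(1_{\{N(s)=0\}},N(s),1_{\{N(t)=0\}},N(t)),
$$
with $V(0)=W(0)=0$. For $t\in\mathcal T$, put $Z(t)=(W(t_ie_i))_{i\le d}$ and
$$
\hat V=V-\nabla H\cdot Z,\qquad \hat W=W-\nabla\mu\cdot Z,\qquad
\Theta=-\frac1\mu\Big(\frac{\hat V}{H}+\theta\hat W\Big).\tag{4.1}
$$
This is the limit process of [10]; see Appendix B.

**Theorem 4.1.** *Assume (C1)–(C3). For $a=1,\dots,m$, let $\tau_a\in[0,\infty)^d\setminus\{0\}$ and $\nu_a\in\{1,2\}$. Put $t_a=\tau_a/L(\tau_a)$ if $\nu_a=1$, and $t_a=\varkappa\tau_a/\mu(\tau_a)$ if $\nu_a=2$. If every $t_a$ belongs to $\mathcal T$, then*
$$
\sqrt k\,\big(\hat\theta_n^{(\nu_a)}(\tau_a)-\theta(\tau_a)\big)_{a\le m}\xrightarrow{D}(\Theta(t_a))_{a\le m}.
$$

We now compare this with the hypotheses of [10], which are as follows.

- **(R1)** Condition (C1) holds, with (ii) imposed on the three counts of exceedances of $s$ only, of $t$ only, and of both.
- **(R2)** For some $p>4d$, $\sup_nE|N_n(s)-N_n(t)|^p\le D|s-t|$ on $[0,1]^d$. For some $\omega>(4d-1)p/(p-4d)$, $\alpha_{n,b}(S)\le Cb^{-\omega}$. Some $b_n=o(r^{2/p})$ satisfies $(n/r)Cb_n^{-\omega}\to0$.
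- **(R3)** Condition (C3) holds with $c=1$. The functions $H$ and $e^{-\mu}$ are differentiable on $(0,1)^d$, with derivatives extending continuously to $[0,1]^d$.

Two conventions are implicit in the proof in [10], and we adopt both.

(a) *The mixing bound applies to all finite sets of levels.* It is printed for $S\subset[0,1]^d$, but the proof of Lemma 6.2 of [10] applies it to $nS/r$. The univariate condition in [11] has no such restriction.

(b) *If an evaluation point has a coordinate equal to $1$, then (C3) holds for some $c>1$.* The proof of Proposition 6.1 of [10] uses the bias bound at $T_n(t)$, which can then leave the unit cube. Other points do not need this convention.

Appendix C shows that neither convention can be dropped.

**Corollary 4.1** (Robert [10], Theorem 4.1)**.** *Under (R1)–(R3), read in this way, the conclusion of Theorem 4.1 holds whenever $t_1,\dots,t_m\in[0,1]^d\setminus\{0\}$.*

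**Proof.** Condition (R1) implies (C1), and (R2) implies (C2)(ii). The moment bound with $n=1$, taken along the $i$th axis, makes $F_i\circ F_i^{\leftarrow}$ Lipschitz, so $F_i$ has no atoms.

For an integer $M\ge c$ and $n\ge M$, cover $\{1,\dots,n\}$ by $2M$ intervals of length $n'=\lfloor n/M\rfloor$. Since $c/n\le1/n'$,
$$
\|N_n(\mathbf c)\|_{L^p}\le2M\|N_{n'}(1,\dots,1)\|_{L^p}\le2MD^{1/p}.
$$
This gives (C2)(i) for every $c$.

Finally, the identity $H(t)-H(s)=\int_0^1\nabla H(s+x(t-s))\cdot(t-s)\,dx$ extends by continuity to the closed unit cube, and likewise for $\mu$. By homogeneity, $\mathcal T=[0,c)^d\setminus\{0\}$. Take $c=1$, or $c$ as in (b). □

## 5. Intermediate results and proof of Theorem 4.1

We use the following inequality from [13]. Let $\chi_1,\dots,\chi_m$ be complex variables of modulus at most one, measurable with respect to the $\sigma$-fields of Definition 4.1 over successive intervals at distance at least $b$. Then
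$$
\Big|E\prod_j\chi_j-\prod_jE\chi_j\Big|\le16\,m\,\alpha_{n,b}(S).\tag{5.1}
$$
It follows by induction from the covariance bound $4\alpha$ for real variables bounded by one.

Call $(Y_j)_{j\le k}$ a *block array* if each $Y_j$ is the same real function of the indicators of $A_{r,l}(s)$, $l\in I_j$, $s\in S$, and $|Y_j|\le K(1+B_j(\mathbf c))$. The function and the finite set $S\subset Q$ may depend on $n$, but $K$ may not. By (C2)(i), $Y_1^2$ is uniformly integrable in $n$. Put
$$
G_nY=k^{-1/2}\sum_{j=1}^k(Y_j-EY_j),\qquad V_n=\sqrt k(H_n-EH_n),\qquad W_n=\sqrt k(\mu_n-E\mu_n).
$$

**Lemma 5.1.** *Assume (C1) and (C2).*

(i) *If a block array satisfies $P(Y_1\ne0)\to0$, then $EY_1^2\to0$ and $G_nY\xrightarrow{P}0$.*

(ii) *The finite-dimensional distributions of $(V_n,W_n)$ converge to those of $(V,W)$.*

**Proof.** (i) Uniform integrability gives $EY_1^2\to0$. Consider the part of $G_nY$ with $j$ odd. These blocks are at distance at least $r\ge b_n$. By (5.1) and (C2)(ii), replacing the summands by independent copies changes the characteristic function by $o(1)$. The independent sum has variance at most $EY_1^2$, so the odd part tends to zero in probability. The even part is treated in the same way.

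(ii) A linear combination of values of $V_n$ and $W_n$ has the form $G_nY$, where $Y_j$ is a fixed linear combination of variables $1_{\{B_j(s)=0\}}$ and $B_j(s)$. By Proposition 4.1 and uniform integrability, $\operatorname{Var}Y_1$ tends to the variance $\sigma^2$ prescribed for the same combination of $V$ and $W$. In particular, the prescribed covariance is nonnegative definite.

Let $Y_j'$ be computed like $Y_j$, ignoring the last $b_n$ observations of $I_j$. By (2.1), $P(Y_1\ne Y_1')\le dc\,b_n/r\to0$. Part (i) gives $G_nY-G_nY'\xrightarrow{P}0$ and $\operatorname{Var}Y_1'\to\sigma^2$. By (5.1), we may replace the $Y_j'$ by independent copies. Their squares are uniformly integrable and $k\to\infty$, so Lindeberg's condition holds and the limit is centered normal with variance $\sigma^2$. □

The second lemma is Ghosh's device [5], combined with Pólya's argument for monotone functions.

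**Lemma 5.2.** *Let $f_n$ be random functions on $\mathbb R^e$, nondecreasing in every coordinate or nonincreasing in every coordinate. Suppose that*
$$
f_n(h)=\xi_n+\psi(h)+o_P(1)\quad\text{for each fixed }h,
$$
*where $\xi_n=O_P(1)$ and $\psi$ is continuous and nonrandom.*

(i) *The expansion remains valid at any random $h_n=O_P(1)$.*

(ii) *Let $e=1$ and $\psi(h)=ah$ with $a>0$, and let $y\in\mathbb R$. If random variables $h_n$ satisfy $h_n<h\iff f_n(h)\ge y$ for all $h$, then $h_n=(y-\xi_n)/a+o_P(1)$.*

**Proof.** (i) Cut $[-M,M]^e$ into finitely many boxes, on each of which $\psi$ oscillates by at most $\delta$. On a box, $f_n$ lies between its values at the lowest and highest corners. Hence the supremum of $|f_n-\xi_n-\psi|$ on the cube is at most $\delta$ plus its maximum over the corners, which is $o_P(1)$. Take $M$ large and $\delta$ small.

(ii) At $h_n^\pm=(y-\xi_n)/a\pm\delta$, part (i) gives $f_n(h_n^\pm)=y\pm a\delta+o_P(1)$. So $h_n^-\le h_n<h_n^+$ with probability tending to one. □

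Define $Z_n,\hat V_n,\hat W_n,\Theta_n$ as in (4.1), with $(V_n,W_n)$ in place of $(V,W)$. Below, a function written without an argument is evaluated at $t$.

**Proposition 5.1.** *Assume (C1)–(C3). For $t\in\mathcal T$ and fixed $\gamma\in\mathbb R$,*
$$
\begin{aligned}
\sqrt k\,\big(\hat H_n(t+\gamma t/\sqrt k)-H\big)&=\hat V_n-\gamma\theta\mu H+o_P(1),\\
\sqrt k\,\big(\hat\mu_n(t+\gamma t/\sqrt k)-\mu\big)&=\hat W_n+\gamma\mu+o_P(1).
\end{aligned}\tag{5.2}
$$

**Proof.** Fix $h\in\mathbb R^d$ with $h_i=0$ whenever $t_i=0$. For large $n$, the point $t'=t+h/\sqrt k$ lies in $Q$. By (2.1), $P(B_1(t')\ne B_1(t))\to0$. Lemma 5.1(i) therefore gives $V_n(t')-V_n(t)\xrightarrow{P}0$, and likewise for $W_n$. With (C3) and differentiability at $t$, this yields
$$
\begin{aligned}
\sqrt k\,\big(H_n(t+h/\sqrt k)-H\big)&=V_n+\nabla H\cdot h+o_P(1),\\
\sqrt k\,\big(\mu_n(t+h/\sqrt k)-\mu\big)&=W_n+\nabla\mu\cdot h+o_P(1).
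\end{aligned}\tag{5.3}
$$
Here $V_n$ and $W_n$ are $O_P(1)$ by Lemma 5.1(ii).

If $t_i>0$, the second expansion also applies at $t_ie_i$, with slope one because $\mu(xe_i)=x$. By (3.1) and Lemma 5.2(ii) with $y=\gamma t_i$,
$$
\sqrt k\,\big(T_n(t+\gamma t/\sqrt k)-t\big)=\gamma t-Z_n+o_P(1).\tag{5.4}
$$
Coordinates with $t_i=0$ vanish on both sides. By Lemma 5.2(i), we may substitute the left side of (5.4) for $h$ in (5.3). The identities (2.2) then give (5.2). □

**Proof of Theorem 4.1.** Each $\Theta_n(t)$ is a fixed linear combination of values of $V_n$ and $W_n$. By Lemma 5.1(ii), it suffices to show, for each $(\tau,\nu,t)=(\tau_a,\nu_a,t_a)$, that
$$
\sqrt k\,\big(\hat\theta_n^{(\nu)}(\tau)-\theta(\tau)\big)=\Theta_n(t)+o_P(1).\tag{5.5}
$$
Note that $\theta(\tau)=\theta(t)$.

For $\nu=1$, take $\gamma=0$ in (5.2). The map $(x,y)\mapsto-(\ln x)/y$ has gradient $-\mu^{-1}(1/H,\theta)$ at $(H,\mu)$, and (5.5) follows.

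For $\nu=2$, scale invariance lets us take $\tau=t$, and $\mu(t)=\varkappa$. By (3.2), the second line of (5.2) and Lemma 5.2(ii) with $y=0$,
$$
\gamma_n:=\sqrt k(\lambda_n-1)=-\hat W_n/\mu+o_P(1).
$$
By Lemma 5.2(i), we may substitute $\gamma_n$ in the first line of (5.2):
$$
\sqrt k\,\big(\hat H_n(\lambda_nt)-H\big)=\hat V_n+\theta H\hat W_n+o_P(1).
$$
The map $x\mapsto-\varkappa^{-1}\ln x$ has derivative $-1/(\mu H)$ at $H$, and (5.5) follows again. □

## 6. Discussion

The expansion (5.5) shows that the two estimators differ by $o_P(k^{-1/2})$ when their tuning parameters select the same point $t$. The proof uses (C3) only within $O(k^{-1/2})$ of $t$ and of its projections on the axes. It uses differentiability only at $t$, so it also covers the variant in [10] that assumes differentiability on an open subset.

The method does not give the functional limit theorems that serve as intermediate steps in [10]. Those remain useful for estimators that average over a continuum of thresholds.

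## Appendix A. Proof of Proposition 4.1

Write $q=q_n$, $b=b_n'$ and $m=\lfloor n/q\rfloor$. For $z\in[0,1]^2$, let
$$
\Phi(I)=E\big[z_1^{N_n(s;I)}z_2^{N_n(t;I)}\big],\qquad 0^0=1.
$$
Cut $\{1,\dots,n\}$ into $m$ intervals of length $q$ and a remainder. Delete the remainder and the last $b$ indices of each interval, factorize by (5.1), and restore the $b$ indices in each factor. By (2.1),
$$
|\Phi(\{1,\dots,n\})-\Phi(\{1,\dots,q\})^m|\le\|s\vee t\|_1\frac{2mb+q}{n}+16m\,\alpha_{n,b}(\{s,t\})\to0.\tag{A.1}
$$
Let $p_n=O(q/n)$ be the probability that the pair of counts on $\{1,\dots,q\}$ is nonzero, and let $\varphi_n$ be its conditional generating function. Then
$$
\Phi(\{1,\dots,q\})^m=\big(1-p_n(1-\varphi_n(z))\big)^m=e^{-mp_n(1-\varphi_n(z))}+o(1).
$$
Taking $z=0$ gives $mp_n\to-\ln H(s\vee t)$. Since $\varphi_n$ converges to the generating function of $\pi^{s,t}$, the proposition follows. □

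The estimate (A.1) also holds with $m$ fixed and $q=\lfloor n/m\rfloor$. With $z=0$ and (2.1), it gives $H(s)=H(s/m)^m$. Stationarity gives $\mu(s)=m\mu(s/m)$. By continuity, $\ln H$ and $\mu$ are homogeneous.

## Appendix B. Covariance function of $\Theta$

If $(\zeta_1,\zeta_2)$ has law $\pi^{s,t}$, Proposition 4.1 and uniform integrability give
$$
\begin{aligned}
\operatorname{Cov}(V(s),V(t))&=H(s\vee t)-H(s)H(t),\\
\operatorname{Cov}(V(s),W(t))&=E[N(t)1_{\{N(s)=0\}}]-H(s)\mu(t),\\
\operatorname{Cov}(W(s),W(t))&=-\ln H(s\vee t)\,E[\zeta_1\zeta_2].
\end{aligned}
$$
These are the functions $C_{1,1},C_{1,2},C_{2,2}$ of [10], and (4.1) is the definition of $\Theta$ in Section 6 there. The covariance of $\Theta$ follows by bilinearity. All four of its terms carry the factor $1/(\mu(s)\mu(t))$, which Appendix B of [10] prints in full only in the first.

Under (R2), the increments of $V$ and $W$ on $[0,1]^d$ have variance at most $D|s-t|$. Kolmogorov's criterion gives these Gaussian processes continuous versions. Under (R3), $\Theta$ then has a continuous version on $[0,1]^d\setminus\{0\}$.

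## Appendix C. The two conventions cannot be dropped

These examples play no part in the proof. We take $d=1$, so that $\hat\theta_n^{(2)}=-\varkappa^{-1}\ln\hat H_n(\varkappa)$.

Let $g(x)=-\ln(1-x)$ and $\beta(x)=\int_0^xw\,dg$, where $0\le w\le1/2$. Take independent i.i.d. sequences $(\xi_l)$ and $(\eta_l)$ in $[0,1]$ with
$$
P(\xi_l>x)=e^{-g(x)+2\beta(x)},\qquad P(\eta_l>x)=e^{-\beta(x)}\qquad(0\le x<1).
$$
Put $U_l=\min(\xi_l,\eta_l,\eta_{l+1})$ and $X_l=1-U_l$. This sequence is 1-dependent with uniform margins, and
$$
EH_n(s)=\exp\{-rg(s/r)+(r-1)\beta(s/r)\}.\tag{C.1}
$$
Let $r_n=j!$ for $(j!)^2\le n<((j+1)!)^2$, and put $\delta_j=(j!)^{-1/2}$. Then $\sqrt k\,\delta_j\le j+1$, with asymptotic equality along $n_j=((j+1)!)^2-1$.

An increment of $N_n$ is a sum of two binomial variables, corresponding to odd and even times. Hence (R2) holds, with (a), for $p=5$, $\omega=16$ and $b_n=\lfloor r^{1/3}\rfloor$. Suppose that $\beta(x)/x\to w_0$ as $x\to0$. If $q\to\infty$ and $q=o(n)$, then given an exceedance among $q$ observations, exactly one $\xi_l$ or $\eta_l$ is responsible with probability tending to one. This gives (R1), with $\theta=1-w_0$.

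***Example C.1 (without (b)).*** Let $w=1/2$ on $\bigcup_{j\ge3}(1/j!,(1+\delta_j)/j!)$ and $w=0$ elsewhere. Then $w_0=0$. For $s\le1$,
$$
r\beta(s/r)=O(\delta_{j+1}/(j+1))=o(k^{-1/2}),
$$
so (R3) holds by (C.1). Along $n_j$, however,
$$
\sqrt k\,\big(EH_n(1+h/\sqrt k)-e^{-1}\big)\to e^{-1}(-h+h^+/2).
$$
Lemmas 5.1 and 5.2 still apply, as does (5.4), because $E\mu_n(s)=s$. For $\varkappa=1$ they give, along $n_j$,
$$
\sqrt k\,(\hat\theta_n^{(2)}-1)\xrightarrow{D}-eV(1)-W(1)-\tfrac12\max(-W(1),0).
$$
Since $W(1)$ is standard normal, this limit is not centered.

***Example C.2 (without (a)).*** Start from $w\equiv1/3$. Then $\theta=2/3$, and (R3) holds by (C.1). For $i\ge4$, let $J_i=((\frac12-\delta_i)/i!,\frac12/i!)$. By splitting the measure $w\,dg$, write
$$
\eta_l=\min(\eta_l',\eta_l^{(4)},\eta_l^{(5)},\dots)
$$
with independent terms, where $\eta_l^{(i)}\in J_i\cup\{1\}$ carries the part on $J_i$. Replace each sequence $\eta^{(i)}$ by the periodic extension of its first $4\,i!$ terms.

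The new sequence $(U_l)$ is stationary with uniform margins. Since $J_i$ meets $(0,1/n)$ only if $n<4\,i!$, the joint law of the events $A_{n,l}(s)$, $l\le n$, $s\le1$, is unchanged. So (R2), restricted to $S\subset[0,1]$, and (R3) still hold. For any fixed $s$, the periodic terms affect $q$ consecutive events $A_{n,l}(s)$ with probability $o(q/n)$. Thus $\alpha_{n,2}(\{s,t\})\to0$, and (R1) holds when $q_n/n\to0$ slowly enough.

Now work along $n_j$. The sequences $\eta^{(i)}$ with $i<j$ never fall below $1/r$. Those with $i\ge j$ are identically $1$ with probability $1-O(\sum_{i\ge j}\delta_i)$. We may therefore omit them all, which leaves a 1-dependent sequence. At $s=\frac12+\frac35\delta_j$, the omission lowers $r\beta(s/r)$ by $\delta_j/3+o(\delta_j)$ in the law of $\eta_l$ and leaves $\xi_l$ unchanged. Since $k^{-1/2}=o(\delta_j)$, Chebyshev's inequality gives
$$
\mu_n(s)=\tfrac12-\tfrac1{15}\delta_j+o_P(\delta_j),\qquad -\ln H_n(s)=\tfrac13+\tfrac1{15}\delta_j+o_P(\delta_j).
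$$
By (3.1), $T_n(1/2)\ge s$ with probability tending to one. For $\varkappa=1/2$, monotonicity then gives $\sqrt k(\hat\theta_n^{(2)}-2/3)\to\infty$ in probability along $n_j$.
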